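# How Well Can Node Roles Be Optimized? Tight Bounds for Approximating Equitable Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Node roles can be extracted from a network by searching for the partition into $k$ classes that is closest to being equitable. We determine the best guarantee that an efficient algorithm can give for this problem. Suppose that the best partition has normalized cost $\varepsilon$. We present a variant of the Weisfeiler-Leman algorithm that finds a partition of cost $k^{O(1)}\varepsilon^{1/k}$ in the $\ell_1$ norm and $k^{O(1)}\varepsilon^{2/(k+2)}$ in the $\ell_2$ norm. It works on every undirected graph and runs in near-linear time for fixed $k$. For every $k\ge2$, both bounds are optimal up to a factor $k^{O(1)}$ unless P = NP, already on unweighted graphs. In the $\ell_1$ norm, the lower bound does not weaken if the algorithm may use any larger fixed number of classes. Finally, the same exponents describe, unconditionally, the price of giving symmetric nodes the same role.

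## 1 Introduction

Two nodes of a network play the same role if they are wired to the other nodes in the same way, wherever they are located. Equitable partitions (EPs) make this precise: nodes of one class must have equally many neighbors in every class. The Weisfeiler-Leman (WL) algorithm [2] computes the coarsest EP efficiently, but a little noise can already give every node a class of its own.

Scholkemper and Schaub [1] therefore fix the number $k$ of roles and ask for the most equitable partition, as measured by their *short-term cost*. They propose an approximate WL algorithm and analyze it on a planted model. They also show that exact optimization is NP-hard for weighted graphs when $k$ is part of the input.

This leaves a basic question open. Whether the optimum is zero can be decided by the WL algorithm. *If the optimum is merely small, how good a partition can be found efficiently?* We answer this question for every $k$ and for both norms used in [1].

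**Related Literature.** Most relaxations of EPs prescribe a tolerance that every node must meet. Kayali and Suciu [3] prove NP-hardness in this setting and give a heuristic that splits one class at a time. Refinement with a tolerance has also been developed for network embeddings [4], graph rewiring [5], graph fibrations [6] and Markov chains [7, 8]. For labelled Markov chains, Kiefer and Tang [7] prove NP-hardness with five classes. The cost of [1] is instead an average over nodes, so a good partition may contain arbitrary outliers. We know of no earlier worst-case approximation guarantee or inapproximability result for it.

The form of our question comes from robust constraint satisfaction, initiated by Zwick [9] and developed in, e.g., [10, 11]. Those results concern fixed constraint languages, whereas here the constraints depend on an unknown quotient graph.

**Contribution.**

- We give a deterministic refinement algorithm that turns optimal cost $\varepsilon$ into cost $O(k^3\varepsilon^\theta)$, where $\theta=1/k$ for $\ell_1$ and $\theta=2/(k+2)$ for $\ell_2$ (Theorem 1).
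- We show that improving $\theta$ is NP-hard, even with additional classes (Theorem 2). In particular, already the problem with two roles is NP-hard to approximate within a polynomial factor.
- We show that every method that respects graph symmetries incurs the same loss, regardless of its running time (Theorem 3).

## 2 Notation and Preliminaries

**Graphs.** Graphs $G=(V,E)$ are undirected and have $n$ nodes and at least one edge. Positive weights and loops are allowed, and a graph with neither is *simple*. We write $A$ for the adjacency matrix, $d_v$ for the weighted degree of $v$ and $\Delta$ for the largest degree.

**Matrices.** Throughout, $p\in\{1,2\}$, and $\|\cdot\|_p$ is the entrywise norm. The $i$-th row of $M$ is $M_{i,\_}$, the indicator vector of a set $S$ is $\mathbf 1_S$, and $\mathbf e_a$ is a unit vector.

**Partitions.** For a partition $C$, we write $C(v)$ for the class of $v$, $H$ for the indicator matrix and $D=H^\top H$. A partition is *compatible* if its classes are unions of classes of the coarsest EP (cEP).

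### 2.1 Approximately Equitable Partitions

The short-term cost of [1] is
$$\Gamma_{\rm EP}(A,H)=\|AH-HD^{-1}H^\top AH\|_p .$$
It vanishes exactly on EPs. To fix a scale, let $w_v=d_v$ if $p=1$ and $w_v=\Delta$ if $p=2$, and put
$$\gamma(C)=\frac{\Gamma_{\rm EP}(A,H)}{\|w\|_p},\qquad \mathrm{OPT}_k=\min_{|C|\le k}\gamma(C),\qquad \theta=\frac{p}{k+2p-2}.$$
Thus the $\ell_1$ cost is measured relative to the total degree, and the $\ell_2$ cost relative to $\Delta\sqrt n$.

Averaging over classes does not increase $\|\cdot\|_p$. Hence, for any choice of a center $z_S$ for each class $S$,
$$\Gamma_{\rm EP}(A,H)\le 2\|y\|_p,\qquad\text{where } y_v=\|(AH)_{v,\_}-z_{C(v)}\|_1. \tag{1}$$

### 2.2 Two Tools

The lower bounds use two published results.

**PCP theorem [12].** There are a constant $\kappa_0>0$ and a polynomial-time map on 3-CNF formulas with the following properties. Satisfiable formulas remain satisfiable. Unsatisfiable formulas become formulas in which every assignment violates at least a $\kappa_0$ fraction of the clauses.

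**Selberg's expanders [13, Section 4.4].** Let $\sigma_1=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $\sigma_2=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. There is $h>0$ such that for all primes $q$ and all $U\subseteq Y=\mathrm{SL}_2(\mathbb F_q)$,
$$|\sigma_1U\triangle U|+|\sigma_2U\triangle U|\ge h|U|\,(1-|U|/|Y|). \tag{2}$$
By taking preimages, (2) holds for every set $Y$ on which this group acts transitively.

## 3 Exact vs. Approximate Refinement

This section explains the exponent informally. It is not used in the proofs.

Exact refinement never separates two nodes with the same role. Approximate refinement can, and its mistakes feed into the next round. An algorithm that aims for cost $\delta$ must act on relative differences of size $\delta$. If the optimum is $\varepsilon$, the first split may therefore misplace a fraction $(\varepsilon/\delta)^p$ of the nodes.

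A misplaced set of size $\beta$ can in turn shift the neighbor counts of a set of size $\beta/\delta$ by $\delta$. After $k-1$ splits, the misplaced fraction may reach $(\varepsilon/\delta)^p\delta^{-(k-2)}$. This is affordable if it is at most $\delta^p$, that is, if $\delta\ge\varepsilon^\theta$.

Our algorithm places its cuts so that errors grow no faster than this. Our lower bound realizes the whole cascade in one graph, where repairing the errors amounts to satisfying a Boolean formula.

## 4 Extracting Roles with the Optimal Guarantee

### 4.1 Robust Refinement

Let $V_+=\{v:w_v>0\}$, and define the *mass* of a set by $\mu(S)=\sum_{v\in S}w_v/\sum_{v\in V}w_v$. Let $\operatorname{lg}$ be the linear interpolation of $\log_2$ between consecutive powers of two. It is rational on rational arguments and satisfies
$$|\ln a-\ln b|\le|\operatorname{lg}a-\operatorname{lg}b|\le2|\ln a-\ln b|.$$

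The *features* of a partition $C$ of $V_+$ are the function $x_v=\operatorname{lg}w_v$ and the functions $x_v=(A\mathbf 1_T)_v/w_v$ for $T\in C$. For a feature $x$ and a node $u$, let
$$\mu^-_x(u)=\mu\{v\in C(u):x_v\le x_u\},\qquad \mu^+_x(u)=\mu\{v\in C(u):x_v\ge x_u\}.$$
The *width* of $C$ is
$$\delta=\max_{x,\ C(u)=C(u')}\ \min\big\{x_{u'}-x_u,\ \mu_x^-(u)^{1/p},\ \mu_x^+(u')^{1/p}\big\}\in[0,1].$$
We use three operations.

- **Split.** Take $x,u,u'$ attaining the width $\delta>0$. Divide $(x_u,x_u+\delta)$ into $3k+3$ equal open bins. Choose a bin that contains the least mass of $C(u)$, and cut $C(u)$ in two at the midpoint of this bin.
- **Trim.** Move into one new class all nodes outside $V_+$ and all nodes $v$ with $\min\{\mu_x^-(v),\mu_x^+(v)\}\le\delta^p$ for some feature $x$.
- **Repair.** Let $\operatorname{med}(S)$ be a $\mu$-median of $w$ on the class $S$. Move all nodes outside $V_+$, and all $v$ with $w_v<\operatorname{med}(C(v))/2$, into one class with the smallest median.

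> **Algorithm 1: Robust Weisfeiler-Leman Algorithm**
>
> 1. Set $C^{(1)}=\{V_+\}$.
> 2. For $j=1,\dots,k-1$: record the candidate $\operatorname{trim}(C^{(j)})$. If $C^{(j)}$ has width zero, return this candidate. Otherwise set $C^{(j+1)}=\operatorname{split}(C^{(j)})$.
> 3. Record the candidate $\operatorname{repair}(C^{(k)})$.
> 4. Return a candidate of least cost.

Like the heuristic of [3], the algorithm splits one class at a time. Its guarantee comes from the choice of the class and of the threshold. It needs no tolerance parameter and no estimate of the optimum.

**Theorem 1.** *Let $k\ge2$. On every graph, Algorithm 1 uses $O(k|E|+k^2n\log n)$ operations and returns a compatible partition $C$ with at most $k$ classes and*
$$\gamma(C)\le600\,k^3\,\mathrm{OPT}_k^{\,\theta}.$$

For example, suppose that $\varepsilon|E|$ edge edits turn a simple graph into one with $k$ exact roles. Then (1) gives $\mathrm{OPT}_k\le2\varepsilon$ for $p=1$. The algorithm thus achieves cost $O(k^3\varepsilon^{1/k})$, whatever the edits and the degree distribution.

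### 4.2 Optimality of the Exponent

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Given a 3-CNF formula $\varphi$, integers $K\ge k\ge2$ and a rational $\varepsilon\in(0,1]$, one can construct a simple graph such that:*

1. *If $\varphi$ is satisfiable, some compatible partition with $k$ classes has cost $\gamma\le\varepsilon$.*
2. *Otherwise, every partition with at most $K$ classes has cost*
$$\gamma\ge c_0\,k^{-6}K^{1/p-1}\,\varepsilon^{\theta}. \tag{3}$$

*All degrees of the graph are within a factor 3 of each other. The construction takes time polynomial in the input length, $K$, $2^k$ and $1/\varepsilon$.*

Consequently, if P ≠ NP, the best polynomial-time guarantee with $k$ classes is $\varepsilon^\theta$, up to a factor polynomial in $k$. This also holds if the optimization is restricted to compatible partitions, as suggested in [1]. For $p=1$, the bound (3) does not depend on $K$.

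**Corollary.** *For each $k\ge2$ there is $a>0$ such that it is NP-hard to find a partition with at most $n^a$ classes and cost at most $n^a\,\mathrm{OPT}_k$.*

*Proof.* For a long formula of length $s$, take $K=s$ and $\varepsilon=s^{-4}$. Since $\theta\le1/2$, the two cases of Theorem 2 differ by a factor of at least $c_0k^{-6}s^{3/2}>s$. Moreover, $n$ is polynomial in $s$. ∎

### 4.3 The Price of Equivariance

Scholkemper and Schaub observe that the optimal partition can separate symmetric nodes. In their example, respecting the cEP raises the cost from $0.707$ to $0.816$. The worst case is much larger.

**Theorem 3.** *For all $K\ge k\ge2$ and rational $\varepsilon\in(0,1]$, there is a simple graph with $\mathrm{OPT}_k\le\varepsilon$ in which (3) holds for every partition that has at most $K$ classes and keeps automorphic nodes together.*

This covers all compatible partitions, and hence deterministic message-passing networks with constant initial features [14]. Since Algorithm 1 returns a compatible partition, the exponent is again tight.

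### 4.4 Deeper Cost Functions

The depth-$d$ cost of [1] is $\Gamma_{d\text{-EP}}=\sum_{t=1}^d\rho^{-t}\,\Gamma_{\rm EP}(A^t,H)$, where $\rho$ is the largest eigenvalue of $A$. With $Q=D^{-1}H^\top AH$, we have
$$A^tH-HQ^t=\sum_{s=0}^{t-1}A^s(AH-HQ)Q^{t-1-s}.$$
Both $A$ and $Q$ are nonnegative with row sums at most $\Delta$. For partitions with at most $k$ classes, (1) therefore gives
$$\Gamma_{\rm EP}\le\rho\,\Gamma_{d\text{-EP}}\le\sqrt k\,d(d+1)(\Delta/\rho)^{d-1}\,\Gamma_{\rm EP}.$$
Our hard graphs have $\Delta\le3\rho$. On graphs with this property, $\theta$ is thus the optimal exponent at every fixed depth.

## 5 Conclusion

We determined the approximability of the short-term cost for every number of roles. A refinement algorithm with suitably placed thresholds attains the optimal exponent. Unless P = NP, no other efficient method has a better worst-case exponent.

**Limitations.** The upper and lower bounds differ by a factor polynomial in $k$, which we have not optimized. For large $k$, the guarantee is informative only when the optimum is very small. The $\ell_2$ cost is normalized by the maximum degree, so the $\ell_1$ result is the more useful one on networks with hubs. We do not treat directed graphs and have not evaluated the algorithm empirically.

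# Supplementary Material

## A Proof of Theorem 1

By induction, all features are constant on cEP classes, so all candidates are compatible. Each candidate has at most $k$ classes. In each round, the features and costs are computed in time $O(|E|+kn)$. The width is found by sorting and a binary search for each node and feature, in time $O(kn\log n)$. For rational weights, the only irrational numbers are square roots, and comparisons with them can be made exactly by squaring.

Since $A$ is symmetric and $d_v\le w_v$, every $B\subseteq V$ satisfies
$$\sum_{v\in V_+}\mu(v)\frac{(A\mathbf 1_B)_v}{w_v}\le\mu(B),\qquad\text{and hence}\qquad\|A\mathbf 1_B\|_p\le\mu(B)^{1/p}\|w\|_p. \tag{4}$$
Fix any $\varepsilon>\mathrm{OPT}_k$, and set $\eta=9\varepsilon^\theta$ and $\delta_0=(3k+3)\eta$. It suffices to find a candidate of cost at most $600k^3\varepsilon^\theta$.

**Case 1: some $C^{(j)}$ with $j\le k-1$ has width $\delta\le\delta_0$.** Let $O$ be the class created by trimming. For each class and feature, each tail contributes mass at most $\delta^p$. Hence $\mu(O)\le2k^2\delta^p$.

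By the definition of the width, two untrimmed nodes $u,v$ of one class differ by at most $\delta$ in every feature. In particular $|w_u-w_v|\le(e^\delta-1)w_v\le2\delta w_v$, and so
$$\sum_{T\in C^{(j)}}|(A\mathbf 1_T)_v-(A\mathbf 1_T)_u|\le j\delta w_v+|w_v-w_u|\le(k+1)\delta w_v .$$
Give $O$ the center zero. Give every other class the untrimmed row of one of its nodes as center, with a zero in coordinate $O$. In (1) we then have
$$y_v\le(k+1)\delta w_v+2(A\mathbf 1_O)_v+w_v\mathbf 1_O(v).$$
By (4), the cost is at most $2(k+1)\delta+6\mu(O)^{1/p}\le14k^2\delta\le567k^3\varepsilon^\theta$.

**Case 2: all these widths exceed $\delta_0$.** Then $\eta<1/9$, all bins are longer than $\eta$, and all classes of $C^{(k)}$ have mass greater than $\delta_0^p$.

Let $C^*$ be optimal, with indicator matrix $H^*$. Let $e_v$ be the $\ell_1$ distance of $(AH^*)_{v,\_}$ from its class mean, and let $w_v^*$ be the mean of $w$ on $C^*(v)$. Then
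$$\|e\|_p^p\le k\varepsilon^p\|w\|_p^p,\qquad|w_v-w_v^*|\le e_v.$$
We construct sets $\emptyset=B_1\subseteq\dots\subseteq B_k\subseteq V_+$ with the following invariant: *two nodes of $V_+\setminus B_j$ that share a class of $C^*$ also share a class of $C^{(j)}$.*

*One split.* Suppose that round $j$ splits the class $S$ by the feature $x$. Define
$$F=\{v\in V_+:\ e_v\ge\eta w_v/8\ \text{ or }\ (A\mathbf 1_{B_j})_v\ge\eta w_v/4\}.$$
By Markov's inequality and (4), $\mu(F)\le k(8\varepsilon/\eta)^p+4\mu(B_j)/\eta$.

We claim that there is a function $x^*$, constant on the classes of $C^*$, with $|x_v-x_v^*|<\eta/2$ on $V_+\setminus F$. For $x=\operatorname{lg}w$, take $x^*=\operatorname{lg}w^*$.

For $x=A\mathbf 1_T/w$, let $T^*$ be the union of the classes of $C^*$ that meet $T\setminus B_j$. The invariant gives $(T\triangle T^*)\cap V_+\subseteq B_j$, and nodes outside $V_+$ are isolated. Let $a_v\le w_v^*$ be the mean of $A\mathbf 1_{T^*}$ on $C^*(v)$, and put $x_v^*=a_v/w_v^*$. Then
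$$|x_v-x_v^*|\le\frac{|(A\mathbf 1_T)_v-a_v|}{w_v}+\frac{|w_v-w_v^*|}{w_v}\le\frac{(A\mathbf 1_{B_j})_v+2e_v}{w_v},$$
which proves the claim.

Group the bins into $k+1$ disjoint open intervals of three bins each. Since $x^*$ takes at most $k$ values, one interval contains none of them. All nodes in its middle bin belong to $F$. The set $I$ of nodes of $S$ in the chosen bin therefore has mass at most $\mu(F)$.

For $v\in S\setminus(F\cup I)$, the values $x_v$ and $x_v^*$ lie on the same side of the cut. So $B_{j+1}=B_j\cup F\cup I$ satisfies the invariant, and
$$\mu(B_{j+1})\le\mu(B_j)+2\mu(F)\le\varepsilon^{-\theta}\mu(B_j)+2k\varepsilon^{p(1-\theta)}.$$
Since $\varepsilon^{-\theta}>2$, the set $B=B_k$ has mass
$$\mu(B)\le4k\,\varepsilon^{p(1-\theta)-(k-2)\theta}=4k\,\varepsilon^{p\theta}<\delta_0^p/2 .$$

*The last candidate.* Each of the $k$ classes of $C^{(k)}$ has more than half of its mass outside $B$. By the invariant, these classes correspond bijectively to those of $C^*$, and the two partitions agree on $V_+\setminus B$.

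On $V_+\setminus B$ we have $e_v\le w_v/3$, so $w_v\in[\frac34w_v^*,\frac32w_v^*]$. The class median lies in the same interval. Hence repairing moves no node of $V_+\setminus B$.

Apply (1) with the mean rows of $C^*$ as centers. For $v\in V_+\setminus B$ we get $y_v\le e_v+2(A\mathbf 1_B)_v$. For any other node, $y_v\le w_v+\frac43\operatorname{med}(S)$, where $S$ is the class in which it ends up. If $v$ was not moved, then $\operatorname{med}(S)\le2w_v$. If it was moved, minimality of the median gives $\operatorname{med}(S)\le\frac32w_v^*\le\frac32(w_v+e_v)$. In all cases,
$$y_v\le2e_v+2(A\mathbf 1_B)_v+4w_v\mathbf 1_B(v).$$
The cost is at most $4k\varepsilon+12\mu(B)^{1/p}\le52k\varepsilon^\theta$. ∎

## B From Templates to Simple Graphs

A *template* consists of a finite set $X$ of points, positive rational masses $\nu(x)$, and a symmetric nonnegative rational matrix $\Omega$ indexed by $X$. Put $W(x,y)=\Omega(x,y)/\nu(x)$, and let $R\ge1$ bound the row sums of $W$. For $f:X\to\mathbb R$, write
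$$\|f\|_\nu^p=\sum_x\nu(x)|f(x)|^p/\nu(X).$$

For a coloring $g$ of $X$ and $\xi\in\mathbb R^X$, let $g_*\xi=\sum_y\xi(y)\mathbf e_{g(y)}$. The *profile* of $x$ is $\pi(x)=g_*W(x,\cdot)$. A function $f\ge0$ is a *slack* for $g$ if
$$g(x)=g(y)\quad\Longrightarrow\quad\|\pi(x)-\pi(y)\|_1\le f(x)+f(y).$$

**Lemma B.1.** *Let $L$ be a positive integer such that $L\nu$ is integral, let $K\ge1$, and let $0<\tau<1/10$. In time polynomial in the size of the template, $L\nu(X)$, $K$ and $1/\tau$, one can build a simple graph with one block of nodes per point. Its degrees are within a factor 3 of each other, and:*

*(a) If $g$ has at most $K$ colors and $f(x)=\|\pi(x)-z_{g(x)}\|_1$ for some centers $z$, then coloring the blocks by $g$ costs at most $\|f\|_\nu+6\tau$.*

*(b) Every partition $C$ with at most $K$ classes yields a coloring $g$ with at most $K+1$ colors and a slack $f$ with*
$$\|f\|_\nu\le1536R\,\big(K^{1-1/p}\gamma(C)+\tau\big).$$

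*In addition, either one of the following can be arranged:*

*(i) Every partition into unions of blocks is compatible.*

*(ii) Every symmetry $\iota$ of the template lifts to an automorphism. If $C$ keeps automorphic nodes together, then $g\circ\iota=g$ in (b).*

*Proof.* **Construction.** Let $\hat W=\frac12\mathbb I+\frac1{16R}W$. Its large diagonal will force a cheap partition to treat the nodes of a block alike.

Block $x$ consists of $L\nu(x)$ *cells*, giving $n_0=L\nu(X)$ cells in total. For cells $i,i'$ in blocks $x,y$, set $P_{ii'}=\hat W(x,y)/(L\nu(y))$. This matrix is symmetric, with entries at most $9/16$.

Let $q$ be the least prime with $q\ge9n_0^4K/\tau^2$, and let $s_{ii'}=\lfloor qP_{ii'}\rfloor$. For option (i), increase each $s_{ii}$ by less than $n_0$ so that the sums $\sum_{i'}s_{ii'}$ are distinct modulo $n_0$.

Each cell is a copy of $\mathbb F_q^2$, and we join cells by standard point-line incidence graphs. Distinct nodes $(a_1,a_2)$ in cell $i$ and $(b_1,b_2)$ in cell $i'$ are adjacent if
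$$a_1b_1+a_2+b_2\in\{0,\dots,s_{ii'}-1\}.$$
A node in cell $i$ has degree $q\sum_{i'}s_{ii'}$ or one less, which lies in $[q^2/3,q^2]$. Under option (i), different cells have different degrees. This proves (i).

**Pseudorandomness.** Let $J$ denote an all-ones matrix. The incidence matrix $N_t$ of the equation $a_1b_1+a_2+b_2=t$ has row and column sums $q$, and $N_tN_t^\top=q\mathbb I+J-\mathbb I_q\otimes J_q$. Thus $\|N_t-J/q\|_{\rm op}\le\sqrt q$. For $\bar A=P\otimes J/q^2$, it follows that
$$\|A/q^2-\bar A\|_{\rm op}\le n_0\,(q^{-1/2}+n_0/q+q^{-2})\le\tau/\sqrt K .$$
Consider any partition with at most $K$ classes. Since $\|H\|_2=\sqrt n$, the $\ell_1$ distances between corresponding rows of $AH/q^2$ and $\bar AH$ have root mean square at most $\tau$.

Let $h_x$ be the distribution of classes on block $x$. All rows of $\bar AH$ in block $x$ equal $r_x=\sum_y\hat W(x,y)h_y$. In (a) we have $r_x=\frac12\mathbf e_{g(x)}+\pi(x)/(16R)$, so (a) follows from (1).

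**Rounding.** For (b), let $c_i$ be the mean row of $AH/q^2$ in class $i$, and put $\operatorname{err}(x)=\sum_ih_x(i)\|r_x-c_i\|_1$. By Jensen's inequality,
$$\|\operatorname{err}\|_\nu\le K^{1-1/p}\gamma(C)+\tau .$$
Summing the triangle inequality with weights $\min\{h_x(i),h_y(i)\}$ gives
$$\operatorname{err}(x)+\operatorname{err}(y)\ge\big(1-\tfrac12\|h_x-h_y\|_1\big)\|r_x-r_y\|_1 .$$
Since $\|2r_x-h_x\|_1\le1/8$, we obtain
$$\|r_x-r_y\|_1\le\tfrac38\quad\Longrightarrow\quad\|r_x-r_y\|_1\le2\operatorname{err}(x)+2\operatorname{err}(y). \tag{5}$$
Call $x$ *good* if $\operatorname{err}(x)\le1/32$. By (5), the relation $\|r_x-r_y\|_1\le1/8$ is an equivalence relation on good points, and inequivalent good points are more than $3/8$ apart. Let $g$ give each equivalence class a color, and all remaining points one extra color.

Assign to class $i$ of $C$ the color of a good point $x$ with $\|r_x-c_i\|_1\le1/8$, or the extra color if there is none. This is well defined. Let $\phi$ be the linear map that merges coordinates accordingly. It does not increase $\ell_1$ norms.

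For good $x$, Markov's inequality shows that $\phi h_x$ has weight at least $1-8\operatorname{err}(x)>0$ on $g(x)$. So every color of a good point is assigned to some class, and $g$ has at most $K+1$ colors. Moreover, $\|\phi h_x-\mathbf e_{g(x)}\|_1\le64\operatorname{err}(x)$ for all points, good or not. Therefore
$$\Big\|\phi r_x-\tfrac12\mathbf e_{g(x)}-\tfrac1{16R}\pi(x)\Big\|_1\le64\,(\hat W\operatorname{err})(x).$$
If $g(x)=g(y)$, then $\|r_x-r_y\|_1\le32(\operatorname{err}(x)+\operatorname{err}(y))$. For good points this follows from (5), and otherwise the right-hand side exceeds 2. Hence
$$f=16R\,(32\operatorname{err}+64\,\hat W\operatorname{err})$$
is a slack. The matrix $\hat W$ is substochastic and reversible with respect to $\nu$, so it does not increase $\|\cdot\|_\nu$. This proves (b).

Under option (ii), $s_{ii'}$ depends only on $P_{ii'}$, so $\iota$ lifts by permuting cells. If $C$ keeps automorphic nodes together, then $h$, $r$ and $\operatorname{err}$ are $\iota$-invariant, and so is $g$. ∎

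## C A Rigid Set of Points

The next lemma is what makes additional classes useless. Expansion on pairs is used in a related way in the study of permutation stability [15].

Let $Z=\mathbb F_{q_0}\cup\{\infty\}$ be the projective line for an odd prime $q_0$. Consider the involutions $s_1(z)=-z$, $s_2(z)=1-z$ and $s_3(z)=1/z$.

**Lemma C.1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $g$ color $Z$ with at most $|Z|/2$ colors, and let $B\subseteq Z$. Suppose that for all $z,z'\notin B$ and all $i$,*
$$g(z)=g(z')\quad\Longrightarrow\quad g(s_iz)=g(s_iz').$$
*Then a largest color class $Z_0$ satisfies $|Z\setminus Z_0|\le C_0|B|$.*

*Proof.* On ordered pairs of distinct points, define $F(z,z')=1/|S|$ if both lie in the color class $S$, and $F(z,z')=0$ otherwise. Then $\|F\|_1=\sum_S(|S|-1)\ge|Z|/2$. The support of $F$ has density at most $|Z_0|/|Z|$.

The group $\mathrm{SL}_2(\mathbb F_{q_0})$ acts transitively on these pairs. Integrating (2) over the level sets of $F$ gives
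$$\sum_{j=1}^2\|F\circ\sigma_j-F\|_1\ge\frac h2\,|Z\setminus Z_0|.$$

Since $s_i$ is an involution, $g$ and $g\circ s_i$ induce the same partition of $Z\setminus(B\cup s_iB)$. Shrinking a class from $a$ to $b$ points changes its contribution to $F$ by at most $b(a-b)/a+(a^2-b^2)/a\le3(a-b)$ in $\ell_1$. Comparing both colorings with their common restriction therefore gives $\|F\circ s_i-F\|_1\le12|B|$.

Finally, $\sigma_1$ acts as $s_2s_1$ and $\sigma_2$ as $s_1s_3$. The displayed sum is thus at most $48|B|$, and we can take $C_0=\max\{1,96/h\}$. ∎

## D Proof of Theorem 2

### D.1 Exactly-one Formulas

We use formulas whose clauses contain two or three literals. A set $T$ of literals *meets* a clause if it contains exactly one of the clause's literals.

Apply the PCP theorem to $\varphi$. Following the standard reduction to one-in-three satisfiability [16], replace each clause $a\vee b\vee c$ by
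$$\{\bar a,y_1,y_2\},\ \{b,y_2,y_3\},\ \{\bar c,y_3,y_4\},\ \{a,\bar a\},\ \{b,\bar b\},\ \{c,\bar c\},$$
with new variables $y_i$. Every satisfying assignment extends to one whose true literals meet all clauses.

Conversely, given any set $T$ of literals, declare a variable true if it belongs to $T$. If $T$ meets all six clauses, this assignment satisfies $a\vee b\vee c$. So if $\varphi$ is unsatisfiable, every $T$ fails to meet more than a fraction $\kappa=\kappa_0/7$ of the clauses.

Let $N$ be the number of clauses. Let $\omega_u>0$ be the fraction of all literal occurrences that belong to the variable $u$.

### D.2 The Quotient Matrix

Let $\delta$ be the power of two with $\varepsilon^\theta/4<\delta\le\varepsilon^\theta/2$. Set
$$r=k-1,\qquad\Theta=200k^2,\qquad\alpha=\frac1{400\Theta},\qquad m_j=\alpha\delta^{p+r-j}\quad(1\le j\le r),\qquad m=m_r .$$
Note that $\sum_jm_j\le2m$. Define an $r\times r$ matrix by
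$$M_{jl}=\frac{j-l}{1-\delta^{\,l-j}}\quad(l\ne j),\qquad M_{jj}=-j-\sum_{l\ne j}M_{jl}.$$
Direct computation, with $|M_{jl}|\le2|j-l|$ off the diagonal, gives
$$M_{jl}-M_{lj}=j-l,\qquad m_jM_{jl}=m_lM_{lj},\qquad\sum_l|M_{jl}|\le2k^2. \tag{6}$$
The first identity will make the quotient symmetric. The second allows sets of very different masses to be joined by undirected edges.

Define $Q$, indexed by $\{0,\dots,r\}$, by $Q_{0l}=3\Theta+l$ and
$$Q_{j,\_}-Q_{0,\_}=\sum_{l=1}^rM_{jl}(\mathbf e_l-\mathbf e_0)^\top\qquad(j\ge1). \tag{7}$$
Then $Q_{j0}=3\Theta+j$ and $Q_{jl}=3\Theta+l+M_{jl}$ for $j,l\ge1$. So $Q$ is symmetric, and all its row sums are equal. The intended quotient matrix is $Q'=Q+\delta\,\mathbf e_1\mathbf e_1^\top$.

**Lemma D.1.** *If a coloring $g$ of $\{0,\dots,r\}$ is not injective, there are indices $j,a$ of the same color with $\|g_*(Q'_{j,\_}-Q'_{a,\_})\|_1\ge\delta/2$.*

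*Proof.* Let $j$ be the smallest positive index that shares its color with another index $a$. Then $a=0$ or $a>j$. If $j=1$, the two row sums differ by $\delta$.

Otherwise, $j-1$ has a color of its own, and we compare the entries in that column. Entry $j$ differs from $Q_{0,j-1}$ by $\delta/(1-\delta)$. Entry $a$ differs from $Q_{0,j-1}$ by zero or by $t\delta^t/(1-\delta^t)$ for some $t\ge2$, hence by at most $2\delta^2/(1-\delta^2)$. The two entries thus differ by at least $\delta/(1+\delta)$. ∎

### D.3 Construction

Choose the smallest projective line $Z$ from Appendix C with $|Z|\ge\max\{2K+2,N\}$. Assign a clause $c(z)$ to each $z\in Z$ so that every clause is used between $|Z|/(2N)$ and $2|Z|/N$ times. Give half of the points the tag $t_z=1$ and the others the tag $t_z=0$.

The template has the following points. The vector $\bar h_x$ records the intended color of $x$, averaged over the two truth values.

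| Point $x$ | Mass $\nu(x)$ | $\bar h_x$ |
|---|---|---|
| anchor $b_0$ | $1-m-\sum_jm_j$ | $\mathbf e_0$ |
| anchor $b_j$, $1\le j\le r$ | $1-m_j$ | $\mathbf e_j$ |
| literal $(u,j)$ or $(\bar u,j)$, $1\le j\le r$ | $\omega_um_j$ | $(\mathbf e_0+\mathbf e_j)/2$ |
| $z\in Z$ | $m/\lvert Z\rvert$ | $\mathbf e_0$ |

The total mass is $k$. Every anchor has mass at least $1/2$, and all other points together have mass at most $5m$. Let
$$\Sigma=\sum_x\nu(x)\bar h_x\bar h_x^\top=\mathbb I-\frac12\sum_jm_j(\mathbf e_j-\mathbf e_0)(\mathbf e_j-\mathbf e_0)^\top .$$
The absolute column sums of $\mathbb I-\Sigma$ are at most $2m$, so $\Sigma$ is invertible. By (6) and (7), $(\mathbb I-\Sigma)Q$ is symmetric. Hence $Q$ commutes with $\Sigma$, and $Y=Q\Sigma^{-1}$ is symmetric.

The entries of $Q$ are within $3k^2$ of $3\Theta$. From $Y=Q+Y(\mathbb I-\Sigma)$, we see that all entries of $Y$ lie in $[2\Theta,4\Theta]$.

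Write $[x]\in\mathbb R^X$ for the unit vector of a point, and define
$$\begin{aligned}
\xi_{uj}&=[u,j]-[\bar u,j],&\qquad \zeta_{uj}&=[u,j]+[\bar u,j]-[b_j]-[b_0],\\
\psi_z&=[z]-[b_0],& \chi_z&=\textstyle\sum_{\lambda\in c(z)}[\lambda,r]-[b_r]-(|c(z)|-1)[b_0].
\end{aligned}$$
The template matrix is $\Omega=\Omega_0+\Omega_1+\Omega_2+\delta\,\nu(b_1)[b_1][b_1]^\top$, where
$$\begin{aligned}
\Omega_0(x,y)&=\nu(x)\nu(y)\,\bar h_x^\top Y\bar h_y,\\
\Omega_1&=\frac12\sum_u\omega_u\sum_{j,l}m_j\Big(M_{jl}\,\xi_{uj}\xi_{ul}^\top+|M_{jl}|\,\zeta_{uj}\zeta_{ul}^\top\Big),\\
\Omega_2&=\frac m{|Z|}\sum_z\Big(\psi_z\chi_z^\top+\chi_z\psi_z^\top+8t_z\psi_z\psi_z^\top+\sum_{i=1}^32^{3+i}\,\psi_z\psi_{s_iz}^\top\Big).
\end{aligned}$$
Here $\Omega_0$ is a background, $\Omega_1$ carries truth values from level to level, and $\Omega_2$ checks the clauses. All three are symmetric. With $W_0(x,y)=\Omega_0(x,y)/\nu(x)$, the choice of $Y$ gives
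$$\sum_yW_0(x,y)\,\bar h_y^\top=\bar h_x^\top Q. \tag{8}$$

*Nonnegativity.* Entries of $\Omega_1+\Omega_2$ between two non-anchors are nonnegative, because $|M_{jl}|\pm M_{jl}\ge0$. The absolute row sum of $\Omega_1+\Omega_2$ is at most $(6k^2+12)\nu(x)$ at a literal $x$, and at most $246\nu(z)$ at $z\in Z$. The sum of all its absolute entries is at most $(40k^2+504)m\le\Theta m$.

So every absolute row sum is at most $\Theta\nu(x)$. Since $\Omega_0(x,b_a)\ge\Theta\nu(x)$, the entries involving an anchor are nonnegative in $\Omega$ as well. The row sums of $W$ are at most $R=5k\Theta$.

*Anchor rows.* Each row of $W_0$ has weight at most $20\Theta m$ on non-anchors. Together with (8) and the bound $\Theta m$ above, this gives
$$\Big\|W(b_a,\cdot)-\sum_lQ'_{al}[b_l]\Big\|_1\le42\,\Theta m<\delta/8. \tag{9}$$

### D.4 Correctness

**Lemma D.2.** *If the true literals of some assignment meet all clauses, there is a coloring $g$ with $k$ colors such that $f(x)=\|\pi(x)-Q'_{g(x),\_}\|_1$ satisfies $\|f\|_\nu\le\varepsilon/2$.*

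*Proof.* Give $b_a$ color $a$ and all of $Z$ color 0. Give $(\lambda,j)$ color $j$ if $\lambda$ is true, and color 0 otherwise. Then $g_*\zeta_{uj}=g_*\psi_z=g_*\chi_z=0$. Also $g_*\xi_{uj}=\pm(\mathbf e_j-\mathbf e_0)$, with the plus sign if $u$ is true.

Rows of $W_0$ give equal weight to complementary literals. By (8), $\Omega_0$ therefore contributes $\bar h_x^\top Q$ to the profile of $x$. The matrix $\Omega_2$ contributes nothing. By (7), $\Omega_1$ contributes $\frac12(Q_{j,\_}-Q_{0,\_})$ at a true literal of level $j$, the negative of this at a false one, and nothing elsewhere.

Including the loop at $b_1$, every point has profile exactly $Q'_{g(x),\_}$, except for the true literals of level 1. These have error $\delta$ and total mass $m_1$. Thus
$$\|f\|_\nu\le m_1^{1/p}\delta=\alpha^{1/p}\delta^{1/\theta}\le\varepsilon/2.\qquad∎$$

**Lemma D.3.** *Let $c_1=\kappa\alpha/(20C_0k)$. Suppose that $g$ has at most $K+1$ colors and a slack $f$ with $\|f\|_\nu\le c_1\delta$. Then*
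$$T=\{\lambda:g(\lambda,r)=g(b_r)\}$$
*meets all but at most a $\kappa$ fraction of the clauses.*

*Proof.* **Step 1: the anchors have distinct colors.** We have $f(b_a)\le2kc_1\delta\le\delta/8$. By (9), any two anchors $b_j,b_a$ of the same color satisfy $\|g_*(Q'_{j,\_}-Q'_{a,\_})\|_1<\delta/2$, where indices are colored as their anchors. Lemma D.1 now shows that $g$ is injective on the anchors.

**Step 2: almost all of $Z$ has the color of $b_0$.** Let $B=\{z\in Z:f(z)>1/2\}$. Since $Z$ has mass $\alpha\delta^p$, Markov's inequality gives
$$|B|/|Z|\le k(2c_1)^p/\alpha\le\kappa/(10C_0).$$
With $\pi_0=g_*W_0(b_0,\cdot)$, the profile of $z\in Z$ is
$$\pi(z)=\pi_0+g_*\chi_z+8t_z\,g_*\psi_z+\sum_{i=1}^32^{3+i}\,g_*\psi_{s_iz}. \tag{10}$$
Let $z,z'\notin B$ have the same color, so that $\|\pi(z)-\pi(z')\|_1\le1$. Subtract the two instances of (10). The clause term has norm at most 12. Each of the four remaining terms either vanishes or has norm exactly $16$, $32$, $64$ and $128$, respectively.

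The largest nonvanishing one would exceed the sum of all other terms by at least 4. So all four vanish. This means that $g(s_iz)=g(s_iz')$ for all $i$, and that $t_z=t_{z'}$ unless $g(z)=g(b_0)$.

By Lemma C.1, one color class $Z_0$ misses at most $C_0|B|$ points of $Z$. Then $Z_0\setminus B$ contains more than half of $Z$, and hence both tags. Its color must be $g(b_0)$.

**Step 3: most clauses are met.** All but $(1+4C_0)|B|\le\kappa|Z|/2$ points $z$ satisfy $z\notin B$ and $z,s_1z,s_2z,s_3z\in Z_0$. For such a point, (10) reads $\pi(z)=\pi_0+g_*\chi_z$. Also $\|\pi(b_0)-\pi_0\|_1\le2\Theta m$. Since $z$ and $b_0$ have the same color,
$$\|g_*\chi_z\|_1\le f(z)+f(b_0)+2\Theta m<1 .$$
The vector $g_*\chi_z$ is integral, so it vanishes. As $g(b_r)\ne g(b_0)$, the set $T$ meets $c(z)$. Every clause is assigned to at least $|Z|/(2N)$ points, so at most $\kappa N$ clauses are not met. ∎

*Proof of Theorem 2.* Apply Lemma B.1 with option (i) and
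$$\tau=\min\{\varepsilon/12,\ c_1\delta/(3072R)\}.$$
For $L$, take the number of literal occurrences times $|Z|/m_1$. Since $\delta^{-(p+k-2)}\le4^{k+2}\varepsilon^{-p}$, the running time is as claimed.

If $\varphi$ is satisfiable, Lemmas D.2 and B.1(a) give a compatible partition with $k$ classes and cost at most $\varepsilon$.

If $\varphi$ is unsatisfiable, the conclusion of Lemma D.3 is impossible. By Lemma B.1(b), every partition with at most $K$ classes then satisfies $1536R\,(K^{1-1/p}\gamma+\tau)>c_1\delta$, so
$$\gamma>\frac{c_1\delta}{3072R}\,K^{1/p-1}.$$
Here $c_1$ is an absolute constant times $k^{-3}$, $R=1000k^3$ and $\delta>\varepsilon^\theta/4$. This gives (3). ∎

## E Proof of Theorem 3

Apply the construction of Appendix D.3 to the formula with the single clause $\{u,\bar u\}$. Use Lemma B.1 with the same $\tau$, but with option (ii). Either truth value of $u$ meets the clause, so Lemmas D.2 and B.1(a) give $\mathrm{OPT}_k\le\varepsilon$.

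Exchanging $(u,j)$ and $(\bar u,j)$ simultaneously for all $j$ negates every $\xi_{uj}$ and preserves $\zeta_{uj}$, $\psi_z$, $\chi_z$, $\nu$ and $\bar h$. It is therefore a symmetry of the template.

Let $C$ have at most $K$ classes and keep automorphic nodes together. The coloring from Lemma B.1(b) then satisfies $g(u,r)=g(\bar u,r)$. So the set $T$ in Lemma D.3 contains both literals or neither, and it does not meet the only clause. The slack must therefore have norm greater than $c_1\delta$, and (3) follows as in the proof of Theorem 2. ∎
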